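# On the Inconsistency of the Full $k$-means++ Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected cost of the $k$-means++ seeding on a growing sample is known to converge to its population value. We show that this fails for the full algorithm, in which Lloyd iterations follow the seeding. For every $k\ge5$ we construct a smooth, compactly supported density for which the expected cost has no limit. It alternates, periodically in the logarithm of the sample size $m$, between nearly optimal and about $2\ln k$ times optimal. The latter factor is within an additive constant of the worst case of the algorithm. We also show that, apart from runs in which a cluster vanishes, consistency survives $o(\log m)$ Lloyd iterations, and in general no more.

## 1 Introduction

Whoever clusters a sample instead of a whole database expects the quality of the result to settle down as the sample grows. For $k$-means, the quality of centres $M=(\mu_1,\dots,\mu_k)$ under a distribution $Q$ is measured by

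$$J(M,Q)=\int D(x,M)^2\,Q(dx),\qquad D(x,M)=\min_j\|x-\mu_j\|.\tag{1}$$

The $k$-means++ algorithm [2] reduces (1) in two stages. The *seeding* draws $k$ data points one after another, each with probability proportional to its squared distance from the earlier ones. *Lloyd iterations* then repeatedly move each centre to the centroid of its Voronoi cell.

Kłopotek [7] showed that the expected cost of $k$-means++ on a sample converges to its expected cost on the population. His aim was a consistency theorem for an algorithm that is actually used. He explicitly identifies the algorithm with its seeding, noting that the second stage only lowers the cost. This suffices for an approximation bound, but it leaves open whether the full algorithm is consistent.

We determine how far his theorem extends into the second stage. It extends to $o(\log m)$ iterations, where $m$ is the sample size, provided that no cluster vanishes. With $\varepsilon\ln m$ iterations, or with iteration to convergence, it can fail almost as badly as the approximation guarantee allows. For one fixed smooth population, the algorithm is nearly optimal at some arbitrarily large sample sizes and about $2\ln k$ times worse at others. Since there is no limit, no other definition of the population algorithm can restore consistency.

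## 2 Previous work

Write $J_{opt}(Q)$ for the minimum of (1), and $H_n=1+\frac12+\dots+\frac1n$.

**Theorem 1** (Arthur and Vassilvitskii [2], Reddy [10]). *If $Q$ is uniform on a finite set, the expected cost of the seeding is at most $8(\ln k+2)J_{opt}(Q)$ [2]. For $k\ge19$, the best possible factor is $2H_{k-1}+2$ [10].*

We use this theorem only to show that our example is nearly extremal.

Pollard [9] proved the consistency of the exact minimiser of (1), assuming a finite variance and a unique optimum. Blanchard, Jaffe and Zhivotovskiy [3] showed that the exact minimiser can be inconsistent when the variance is infinite. Our populations are bounded, so the optimal cost converges, and by [7] so does the expected seeding cost.

The closest result on Lloyd iterations is due to Sabin and Gray [11]. Under regularity conditions, they showed that sample fixed points approach the set of population fixed points. They also showed that limiting quantisers obtained from long samples perform no worse than those obtained from the population. This one-sided statement does not decide whether the cost converges. Lu and Zhou [8] proved recovery guarantees for separated sub-Gaussian mixtures, given a good initialisation. We know of no earlier bounded population on which the cost of the full algorithm has no limit.

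Several ingredients of our construction are borrowed.

- The harmonic sum produced by a wasted seed comes from the lower bound in [2]; see also [10]. Brunsch and Röglin [4] made such waste occur with high probability.
- Weighted point configurations were used to steer Lloyd iterations in the running-time lower bounds [1, 14].
- Noise leaves an unstable equilibrium in logarithmic time [6], and discrete scale invariance is a familiar source of log-periodic behaviour [12].

The new ingredient is a configuration that detects whether Lloyd's iteration leaves an unstable fixed point gradually or in one jump, and repairs a wasted seed only in the first case.

## 3 The full algorithm on growing samples

### 3.1 Notation and assumptions

All measures have bounded support in $\mathbb R^d$. We write $P_m$ for the empirical distribution of the first $m$ terms of an i.i.d. sequence drawn from $P$. For a distribution $Q$, the law $T_Q$ of the seeding has density

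$$\omega_Q(M)=\prod_{j=2}^k\frac{D(\mu_j,M_{[1:j-1]})^2}{J(M_{[1:j-1]},Q)}\tag{2}$$

with respect to $Q^k$, where $M_{[1:j]}=(\mu_1,\dots,\mu_j)$.

Let $\mathcal L_Q$ denote one Lloyd step. Ties and empty cells may be treated by any measurable rule that depends only on $M$ and $Q$ and keeps the centres in the convex hull of the support. A step never increases the cost. The expected cost after $t$ steps is

$$\Phi_t(Q)=\int J(\mathcal L_Q^tM,Q)\,T_Q(dM),\qquad \Phi_\infty(Q)=\lim_{t\to\infty}\Phi_t(Q).$$

The expectation is over the seeding only, so $\Phi_t(P_m)$ is a random variable. The result of [7] concerns $\Phi_0$. We also use measures of any finite total mass. Rescaling a measure rescales all costs and does not change the algorithm.

Call $M$ *degenerate* for $P$ if the masses of the cells of $\mathcal L_P^tM$, $t\ge0$, are not bounded away from zero. Put

$$\operatorname{Deg}(P)=\int_{\{M\text{ degenerate}\}}J(M,P)\,T_P(dM).$$

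### 3.2 Main results

Given $\alpha>0$, $\Lambda>1$ and $0<\varepsilon<1/4$, call a sample size $m$

- *good* if $\alpha\Lambda^j\le m\le4\alpha\Lambda^j$ for some integer $j\ge0$;
- *bad* if $\alpha\Lambda^{j+\varepsilon}\le m\le\alpha\Lambda^{j+1-\varepsilon}$ for some integer $j\ge0$.

**Theorem 2.** *Let $k\ge5$, $0<\varepsilon<1/4$ and $d=2+\lceil64\ln(k-4)\rceil$. There are $\alpha$, $\Lambda$ and a distribution $P$ on $\mathbb R^d$, with a compactly supported $C^\infty$ density, such that the following hold.*

*(a) For each sufficiently large good $m$, with probability at least $1-\varepsilon$,*
$$\Phi_t(P_m)\le(1+\varepsilon)J_{opt}(P)\quad\text{for all }t\ge\varepsilon\ln m.$$

*(b) For each sufficiently large bad $m$, with probability at least $1-\varepsilon$,*
$$\Phi_t(P_m)\ge(1+2H_{k-4}-\varepsilon)J_{opt}(P)\quad\text{for all }t.$$

*(c) $\Phi_\infty(P)\ge(1+2H_{k-4}-\varepsilon)J_{opt}(P)$, and $\operatorname{Deg}(P)\le\varepsilon J_{opt}(P)$.*

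*Moreover, almost surely,*
$$\liminf_{m\to\infty}\frac{\Phi_\infty(P_m)}{J_{opt}(P)}\le1+\varepsilon,\qquad \limsup_{m\to\infty}\frac{\Phi_\infty(P_m)}{J_{opt}(P)}\ge1+2H_{k-4}-\varepsilon.\tag{3}$$

For $k=5$ the example is planar, and the cost swings by a factor of nearly $3$.

For large $k$ the swing is almost the largest possible. For any density of bounded support, $J_{opt}(P_m)\to J_{opt}(P)$ almost surely. So for $k\ge19$, Theorem 1 confines all limit points of the ratio in (3) to $[1,\,2H_{k-1}+2]$. The upper endpoint exceeds $1+2H_{k-4}$ by at most $1+6/(k-3)$.

In Theorem 2 the large expectation comes from rare seedings. With other parameters, the typical run oscillates.

**Theorem 3.** *Let $k,\varepsilon,d$ be as above, and let $\Gamma\ge10$. There are $\alpha,\Lambda$ and $P$ of the same kind with the following property. For each sufficiently large good or bad $m$, with probability at least $1-\varepsilon$, there is a set of seedings of $T_{P_m}$-probability at least*
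$$1-\varepsilon-5(k-4)^{-1/(21\Gamma)}$$
*whose final cost is at most $(1+\varepsilon)J_{opt}(P)$ if $m$ is good, and at least $\Gamma J_{opt}(P)$ if $m$ is bad.*

Thus, for large $k$, 99% of the runs can swing by a factor of order $\log k$. The last theorem locates the number of iterations at which consistency is lost.

**Theorem 4.** *Let $t_m\to\infty$, with $t_m=\infty$ allowed. If $t_m=o(\log m)$, then for all $k,d$ and every $P$ with bounded density and bounded support, almost surely*
$$\limsup_{m\to\infty}|\Phi_{t_m}(P_m)-\Phi_\infty(P)|\le\operatorname{Deg}(P).\tag{4}$$
*If $t_m$ is not $o(\log m)$, then (4) fails almost surely for $k=5$ and some compactly supported $C^\infty$ density in the plane.*

Suppose, for example, that the support is a convex body on which the density is positive almost everywhere. Emelianenko, Ju and Rand [5] proved that every limit point of Lloyd's iteration then has distinct centres. By compactness the cell masses stay bounded below. Hence $\operatorname{Deg}(P)=0$, and (4) is strong consistency.

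### 3.3 The population

**Parameters.** Put $n=k-4$. Choose unit vectors $v_1,\dots,v_n\in\mathbb R^d$ with

$$\langle v_i,e_1\rangle=0,\qquad\langle v_i,e_2\rangle\ge0,\qquad\langle v_i,v_j\rangle\le\tfrac14\quad(i\ne j).$$

For $n=1$ take $v_1=e_2$. For $n\ge2$ take normalised random sign vectors in the last $d-2$ coordinates. By Hoeffding's inequality, a given pair fails with probability at most $e^{-(d-2)/32}\le n^{-2}$, so a valid choice exists.

Choose $K>1$ such that a standard normal variable has absolute value in $(1/K,K)$ with probability greater than $1-\varepsilon/2$. Put $\theta=1/(32K^2)$.

Fix $0<\delta\le1/10$. Then choose positive $q,\rho,r$, in this order, each sufficiently small in terms of everything chosen before it. In particular $q\le\delta^5$. In Sections 3.3–3.6, constants in $O(\cdot)$ depend only on $k$ and $\varepsilon$. Define

$$p(s)=\frac1{1+q(1+s)}\quad(-1\le s\le1),\qquad p_*=p(3/4),\qquad \frac w{1+w}=\delta+\frac32\rho.$$

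Note that $p(-1)=1$ and $p'(s)\le-q/2$.

**Sites.** We write $(x,y)$ for $xe_1+ye_2$.

| Site | Position | Mass of each |
|---|---|---|
| $A_\pm$ | $(\pm e_1-2\rho R'_\pm)/(1-2\rho)$ | $1-2\rho$ |
| $A_0$ | $(0,\,q-1)$ | $1$ |
| $B_1,\ B_2$ | $(0,2),\ (0,2+\delta)$ | $1$ |
| $U_1,\dots,U_n$ | $U_i=B_2+v_i$ | $w$ |
| $S$ | $(0,0)$ | $2q$ |
| $W$ | $(0,-2)$ | $4q$ |
| $R_\pm$ | $(\pm p(\theta)/2,\ 1)$ | $\rho$ |
| $R'_\pm$ | $(\pm(p_*/2+1/p_*),\ 3/2)$ | $2\rho$ |

The $k+1$ sites in the first four rows are *heavy*, and the others are *light*. The four sites $R_\pm,R'_\pm$ are the *sensors*. The pair $A_\pm,R'_\pm$ has total mass $1$ and centroid exactly $\pm e_1$.

Fix an even $C^\infty$ probability density $\varphi$ supported in $[-1,1]$, with $\varphi\le1$ everywhere and $\varphi=1$ on $[-\frac14,\frac14]$. Spread the mass of each site $X$ according to the density

$$r^{-d}\prod_{l=1}^d\varphi\big((x_l-X_l)/r\big).$$

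The cube $X+[-r,r]^d$ is the *blob* $X$. Let $\nu$ be the resulting measure and $Z$ its total mass. Our population is $P=\nu/Z$.

**How it works.** A near-optimal solution uses one centre for $B_1\cup B_2$. Sometimes the seeding spends two centres there and misses some $U_i$. The blob $S$ then ends up on the bisector of the centres near $A_-$ and $A_+$, which is an unstable equilibrium. A sampling error of order $m^{-1/2}$ is multiplied by a large factor $\lambda$ in each step, until one of these two centres wins $S$.

The winner moves towards $S$. It first takes a sensor from the centre near $B_1$, and further on it gives another sensor back. If these events happen in different steps, the centre near $B_1$ captures $B_2$ in between, and the spare centre moves to $U_i$. If they happen in the same step, nothing is repaired. Which case occurs is governed by $\log_\lambda\sqrt m$ modulo $1$.

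**Admissible measures.** We treat the population and its samples together. For a measure $\tilde\nu$ supported on the blobs, put

$$\Delta=\max_{\text{blobs }X}\ \sup_{b\in\mathbb R}\ \Big\|\int_{X\cap\{x_1\le b\}}(1,x_1,\dots,x_d)\,d(\tilde\nu-\nu)\Big\|.$$

Call $\tilde\nu$ *admissible* if $\Delta\le r^2$. In Lemmas 1–4, the algorithm is run and its cost is measured on an arbitrary admissible $\tilde\nu$.

**Lemma 1.**

*(i) If a Lloyd step gives $B_1\cup B_2$ to one centre and every other heavy blob to a centre of its own, the cost afterwards is at most $\delta^2/2+O(q)$.*

*(ii) $J_{opt}(\tilde\nu)=\delta^2/2+O(q)$, and any $k-1$ centres cost at least $\delta/3$.*

*Proof.* The centroids do at least as well as the midpoint of $B_1B_2$ together with the other heavy sites. The light blobs have total mass $O(q)$. This gives (i) and the upper bound in (ii).

For the lower bounds, delete the light blobs and collapse each heavy blob to its site. The collapse changes $\sqrt J$ by $O(r)$. Two sites with masses $a,a'$ at distance $\ell$ cost at least $\ell^2aa'/(a+a')$ if they share a centre. This is $\delta^2/2+O(r)$ for $B_1,B_2$, and at least $\delta/2$ for any other heavy pair. Now apply the pigeonhole principle, omitting $B_1$ in the case of $k-1$ centres. ∎

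### 3.4 The seeding

A seeding is *proper* if its seeds lie in $k$ different heavy blobs. It then omits exactly one heavy blob, and we say that it has *type* $A$, $B$ or $U$ accordingly.

**Lemma 2.**

*(i) The seeding is improper with probability $O(q/\delta^2)=O(\delta^3)$.*

*(ii) Type $A$ has probability $O(\delta^3)$. Type $U$ has probability at least $\delta H_n-O(\delta^2)$.*

*(iii) Types $A$ and $B$ together have probability at most $5n^{-\delta/21}$.*

*Proof.* The *weight* of a blob is its current contribution to the cost, or its mass in the first draw.

(i) While the seeds lie in different heavy blobs, each unseeded heavy blob has weight at least $0.99\delta^2$. The light blobs and the seeded blobs together have weight $O(q)$. Sum over the $k$ draws.

(ii) Along a seeding of type $A$, the total weight is always at least $1$. Such a seeding contains a draw from $U_1$, of weight $O(\delta)$. It also contains a draw from the later of $B_1,B_2$, of weight $O(\delta^2)$. Summing over the orders of the blobs gives $O(\delta^3)$.

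With probability $1-O(\delta)$, the first four seeds lie in $A_-,A_+,A_0$ and $B_1\cup B_2$, one in each. Indeed, until this is achieved, the unseeded ones among these four sets have weight at least $1$, and everything else has weight $O(\delta)$.

Suppose that the seeds after these four have all fallen into different $U$-blobs, and that $j$ such blobs remain. Each of them has weight $\delta(1+O(\delta))$, and the unseeded $B$-blob has weight $\delta^2(1+O(\delta))$. So the next seed falls into that $B$-blob with probability $\delta/j+O(\delta^2)$, and into a new $U$-blob with probability $1-O(\delta)$. Summing over $j=n,\dots,1$, both $B$-blobs are seeded with probability at least $\delta H_n-O(\delta^2)$. It remains to subtract the improper seedings and those of type $A$.

(iii) Let $X$ be one of the five $A$- and $B$-blobs. Suppose that at least one seed has been placed, that the seeds lie in different heavy blobs, and that $X$ and exactly $j$ of the $U$-blobs are unseeded. Heavy sites are at most $4.1$ apart, so each $U$-blob has weight at most $20\delta$. Given that the next seed falls into one of these $j+1$ blobs, it falls into $X$ with probability at least

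$$\frac{0.99\delta^2}{0.99\delta^2+20j\delta}\ge\frac\delta{21j}.$$

A proper seeding that omits $X$ avoids this outcome for each of $j=n-1,\dots,1$. That has probability at most $e^{-\delta H_{n-1}/21}\le n^{-\delta/21}$. ∎

By Lemma 1(i), a seeding of type $B$ is nearly optimal after one step. It remains to follow the seedings of type $U$.

### 3.5 The Lloyd iterations

Let $U_i$ be the omitted blob. Call a configuration *regular with loads* $s_-,s_+\in[-1,1]$ if its centres can be named $c_-,c_+,c_0,c_1,c_2$ and $z_j$ ($j\ne i$) so that they lie within $\sqrt\rho$ of

$$-p(s_-)e_1,\quad p(s_+)e_1,\quad-\gamma e_2,\quad B_1,\quad B_2+\delta v_i,\quad U_j,\tag{5}$$

respectively, for some $\gamma\in[1+q/2,\,1+3q]$. Load $s$ corresponds to holding mass $q(1+s)$ of $S$.

**Lemma 3.** *Consider a Lloyd step from a regular configuration.*

*(i) It gives $A_\pm$ to $c_\pm$, both $A_0$ and $W$ to $c_0$, $B_1$ to $c_1$, $U_i$ to $c_2$, and $U_j$ to $z_j$. Points of $S$ go to $c_-$ or $c_+$. Points of $R_\pm$ and $R'_\pm$ go to $c_\pm$ or $c_1$. Every regular configuration costs at least $\delta(1-3\delta)$.*

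*(ii) The sensor $R_\pm$ goes to $c_1$ if $s_\pm\le\theta/2$, and to $c_\pm$ if $s_\pm\ge2\theta$. The sensor $R'_\pm$ goes to $c_\pm$ if $s_\pm\le1/2$, and to $c_1$ if $s_\pm=1$.*

*(iii) Suppose that $B_2$ goes to $c_2$, and that $c_1$ receives exactly $B_1$ and $N$ whole sensors. Then the new configuration is regular. The following step gives $B_2$ to $c_2$ if $N=2$, and to $c_1$ if $N=1$.*

*Proof.* For (i) and (ii) it suffices to compare distances from the sites to the points (5). All the margins below are bounded away from zero independently of $\rho$ and $r$.

The site $S$ is at distance at most $1$ from the first two points of (5), and at least $1+q/2$ from the others. The site $U_i$ is at distance $1-\delta$ from $B_2+\delta v_i$, and at least $1$ from the others. Since $U_i$ has mass at least $\delta$, this also gives the cost bound. The claims about $A_\pm,A_0,W,B_1$ and $U_j$ are immediate.

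Consider $R_+\approx(\frac12,1)$ and $R'_+\approx(\frac32,\frac32)$. Their squared distance to any point with first coordinate $0$ and second coordinate at least $2+\delta$ exceeds their squared distance to $B_1$ by at least $\delta$. The points $-p(s_-)e_1$ and $-\gamma e_2$ are farther from them than $B_1$ by a constant. So only $c_+$ and $c_1$ compete. With $p=p(s_+)$,

$$\begin{aligned}\|R_+-pe_1\|^2-\|R_+-B_1\|^2&=p\,(p-p(\theta)),\\ \|R'_+-pe_1\|^2-\|R'_+-B_1\|^2&=(p-p_*)(p-2/p_*).\end{aligned}\tag{6}$$

Here $p-2/p_*\le-1$ and $p'(s)\le-q/2$. Hence in the ranges of (ii), these differences have the required signs and have absolute value at least $q\theta/5$. The sensors on the left are treated in the same way.

For (iii), the sensors shift a centroid by $O(\rho)$. So the new configuration is regular, with $\gamma=(1+7q)/(1+4q)$ and with loads given by the division of $S$.

For each sensor, its mass times its height below $B_1$ equals $\rho$. The new vector $c_1-B_1$ therefore has second coordinate $-N\rho+O(\rho^2+r)$, and its other coordinates are $O(\rho)$. The new $c_2$ is the centroid of $B_2\cup U_i$. Thus

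$$\|c_1-B_2\|=\delta+N\rho+O(\rho^2/\delta+r),\qquad\|c_2-B_2\|=\delta+\tfrac32\rho+O(r).\tag{7}$$

The error terms and the diameter of a blob are much smaller than $\rho$, which proves (iii). ∎

We now describe the unstable equilibrium. Put

$$f(a)=2\int_0^{a/2}\varphi(z)\,dz,\qquad h(a)=2\int_{a/2}^\infty z\varphi(z)\,dz,\qquad\lambda=\frac{2q\,(1+qr\,h(0))}{r(1+q)^2}.$$

For $|a|\le\frac12$ we have $f(a)=a$ and $h(a)=h(0)-a^2/4$. For $|a|\ge2$ we have $f(a)=\operatorname{sign}a$. Since $\lambda\ge q/r$, we may assume that $\lambda^\varepsilon\ge1/\theta$.

Let $\xi$ be the sum of the first coordinates of the $\tilde\nu$-centroids of $A_-\cup R'_-$ and $A_+\cup R'_+$. Put $u=|\xi|/r$.

**Lemma 4.** *Suppose that $\Delta\le q^3u$. Let $M^0$ be any seeding of type $U$, and let $M^t$ be the configuration after $t$ steps.*

*(i) If $u=0$, then $M^t$ is regular for all $t\ge1$.*

*(ii) If $4\theta\le\lambda^ju\le1/4$ for an integer $j\ge0$, then $M^{j+4}$ costs at most $\delta^2/2+O(q)$.*

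*(iii) If $4/\lambda\le\lambda^ju\le\theta/4$ for an integer $j\ge0$, then $M^t$ is regular for all $t\ge1$.*

*Proof.* By step $t$ we mean the step from $M^t$ to $M^{t+1}$.

*Step 0.* Every seeded blob stays with its seed. The seed in $A_0$ is at distance $1-q+O(r)$ from $S$, while those in $A_\pm$ are at distance $1+O(\rho)$. So the seed in $A_0$ receives $S$, as well as $W$. The blob $U_i$ goes to the seed in $B_2$, because $\|U_i-B_1\|^2\ge1+\delta^2$ and $\|U_i-U_l\|^2\ge3/2$ for $l\neq i$. By the comparisons leading to (6), with $p=1$, the sensors $R_\pm$ go to the seed in $B_1$, and the sensors $R'_\pm$ go to the seeds in $A_\pm$.

Hence $M^1$ is regular, with both loads equal to $-1$ and $\gamma=(1+7q)/(1+6q)$. It satisfies (7) with $N=2$.

*Growth of the sampling error.* In $M^t$, write $c_\pm=x_\pm e_1+y_\pm$ with $y_\pm\perp e_1$. Put

$$u_t=(x_-+x_+)/r,\qquad Y_t=\max\|y_\pm\|.$$

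Then $|u_1|=u$ and $Y_1=O(\Delta)$. Call step $t$ *quiet* if $M^t$ is regular with both loads at most $\theta/2$, and $B_2$ goes to $c_2$. Step 1 is quiet.

Suppose that step $t$ is quiet and $Y_t\le r$. By Lemma 3, $c_\pm$ receives exactly $A_\pm$, $R'_\pm$ and its side of $S$. The bisector of $c_-$ and $c_+$ has the equation

$$x_1-\frac{ru_t}2=\frac{\|y_+\|^2-\|y_-\|^2-2\langle x,\,y_+-y_-\rangle}{2(x_+-x_-)}.$$

Inside $S$, the right-hand side is $O(rY_t)$. The first marginal of $\nu$ restricted to $S$ has density at most $2q/r$. Replacing the bisector by the hyperplane $x_1=ru_t/2$ therefore reassigns $\tilde\nu$-mass $O(\Delta+qY_t)$, whatever the rule for ties.

Under $\nu$, the right and left parts of $S$ cut by this hyperplane have masses $q(1\mp f(u_t))$ and first moments $\pm qr\,h(u_t)e_1$. So in $M^{t+1}$,

$$c_\pm=\pm\frac{1+qr\,h(u_t)}{1+q(1\mp f(u_t))}\,e_1+O(\Delta+qY_t).\tag{8}$$

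In particular $Y_{t+1}=O(\Delta+qY_t)$. As $q$ is small, induction gives $Y_t=O(\Delta)$ uniformly over consecutive quiet steps. Since $\Delta\le r^2$, the condition $Y_t\le r$ persists.

By (8) and Lemma 3(iii) with $N=2$, the configuration $M^{t+1}$ is regular with loads

$$s_-=f(u_t),\qquad s_+=-f(u_t),\tag{9}$$

and step $t+1$ gives $B_2$ to $c_2$. So step $t+1$ is quiet if $|u_t|\le\theta/2$.

Let $\tau$ be the first $t$ with $|u_t|>\theta/2$. Steps $1,\dots,\tau$ are quiet. For $t<\tau$, adding the first coordinates in (8) gives

$$u_{t+1}=\frac{2q}r\cdot\frac{(1+qr\,h(u_t))\,u_t}{(1+q)^2-q^2u_t^2}+O(\Delta/r).$$

The first term differs from $\lambda u_t$ by at most $q\lambda|u_t|^3$. Also $\Delta/r\le q^3u/r\le q^2\lambda u$. Therefore

$$|u_{t+1}-\lambda u_t|\le q\lambda\,(|u_t|^3+u)\qquad(t<\tau).$$

If $u=0$, all $u_t$ vanish and all steps $t\ge1$ are quiet, which proves (i).

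Otherwise, induction gives $|u_{t+1}|\ge2|u_t|$ for $t<\tau$. The relative errors $q(u_t^2+u/|u_t|)$ are then bounded by two geometric series, and they sum to at most $3q$. Hence

$$\tfrac12\lambda^{t-1}u\le|u_t|\le2\lambda^{t-1}u\qquad(1\le t\le\tau).\tag{10}$$

We assume $u_\tau>0$, the other case being its mirror image.

*Gradual exit.* Under the hypothesis of (ii), inequality (10) and $\lambda\ge1/\theta$ give $\tau=j+1$ and $2\theta\le u_\tau\le\frac12$. By (9), $M^{\tau+1}$ has $2\theta\le s_-\le\frac12$ and $s_+<0$. In step $\tau+1$, therefore, $c_-$ takes $R_-$ and keeps $R'_-$. The only sensor that $c_1$ receives is $R_+$.

By Lemma 3(iii), $M^{\tau+2}$ is regular and step $\tau+2$ gives $B_2$ to $c_1$. By Lemma 3(i), the same step gives $U_i$ to $c_2$. Lemma 1(i) now bounds the cost of $M^{\tau+3}=M^{j+4}$.

*Exit in one jump.* Under the hypothesis of (iii), inequality (10) gives $\tau=j+2$ and $u_\tau\ge2$. So $M^{\tau+1}$ is regular with loads $(s_-,s_+)=(1,-1)$, and it assigns $B_2$ to $c_2$.

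These properties reproduce themselves. Indeed, $c_-$ is closer to the origin than $c_+$ by at least $q$, so it receives all of $S$. The centre $c_1$ receives exactly the two sensors $R'_-$ and $R_+$. Lemma 3(iii) applies with $N=2$, and the new loads are again $(1,-1)$. ∎

### 3.6 Proofs of Theorems 2 and 3

**The sample.** Take $\tilde\nu=ZP_m$. For a bounded function $\psi$,

$$\mathbb E\sup_b\Big|\int_{\{x_1\le b\}}\psi\,d(P_m-P)\Big|\le\frac{4\|\psi\|_\infty}{\sqrt m}.$$

To see this, symmetrise with random signs, sort the sample by its first coordinate, and apply Doob's $L^2$ inequality to the partial sums. By Markov's inequality, $\Delta\le C/\sqrt m$ with probability at least $1-\varepsilon/2$. The constant $C$ depends only on $k$ and $\varepsilon$; in particular it does not depend on $r$.

The variable $\xi$ is a sum of two sample means over disjoint sets, each of probability $1/Z$. The corresponding population means are $-1$ and $1$. By the central limit theorem, $\sqrt m\,\xi$ converges in law to $N(0,\sigma^2)$, where

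$$\sigma^2=2Z\operatorname{Var}_P(x_1\mid A_+\cup R'_+)\ge2Z\cdot2\rho\cdot\tfrac14\ge\rho.$$

So for large $m$, with probability at least $1-\varepsilon$,

$$\Delta\le\frac C{\sqrt m},\qquad\frac\sigma{Kr\sqrt m}\le u\le\frac{K\sigma}{r\sqrt m}.\tag{11}$$

Assume (11). For large $m$ the measure $\tilde\nu$ is admissible. Also $\Delta/u\le CKr/\sqrt\rho\le q^3$ by the choice of $r$, so Lemma 4 applies. Put

$$\Lambda=\lambda^2,\qquad\alpha=(4K\sigma/r)^2.$$

Since $8\theta=1/(4K^2)$, the bounds on $u$ become

$$8\theta\sqrt{\alpha\Lambda^j/m}\ \le\ \lambda^ju\ \le\ \tfrac14\sqrt{\alpha\Lambda^j/m}.$$

- If $m$ is good, the square root lies in $[\frac12,1]$ for some $j$, and Lemma 4(ii) applies. Since $\ln\Lambda\ge(2\ln32)/\varepsilon$, we have $j+4\le\varepsilon\ln m$ for large $m$. So every run of type $U$ costs at most $\delta^2/2+O(q)$ at all times $t\ge\varepsilon\ln m$.
- If $m$ is bad, the square root lies in $[\lambda^{\varepsilon-1},\lambda^{-\varepsilon}]$ for some $j$. As $\lambda^\varepsilon\ge1/\theta$, Lemma 4(iii) applies. So every run of type $U$ costs at least $\delta(1-3\delta)$ at all times.

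**Proof of Theorem 2.** Take $\delta$ small in terms of $k$ and $\varepsilon$. By Lemma 1, both $J_{opt}(\nu)$ and $J_{opt}(\tilde\nu)$ equal $\frac{\delta^2}2(1+O(\delta))$.

For good $m$ and $t\ge\varepsilon\ln m$, runs of types $B$ and $U$ cost at most $\delta^2/2+O(q)$. The other runs have probability $O(\delta^3)$ and cost $O(1)$. This proves (a).

For bad $m$, every run costs at least $J_{opt}(\tilde\nu)$. Lemma 2(ii) then gives

$$\Phi_t(\tilde\nu)\ge J_{opt}(\tilde\nu)+\big(\delta H_n-O(\delta^2)\big)\big(\delta-O(\delta^2)\big)=\frac{\delta^2}2\big(1+2H_n-O(\delta)\big).$$

This proves (b).

For $\tilde\nu=\nu$ we have $\Delta=u=0$, so Lemma 4(i) gives the same lower bound for the population. It also shows that seedings of type $U$ are not degenerate, since every cell always contains a heavy blob.

A run of type $B$ never costs more than $2\delta^2$. If one of its cells had $\nu$-mass at most $\delta^3$, deleting that centre would leave $k-1$ centres of cost $O(\delta^2)$, contrary to Lemma 1(ii). So degenerate seedings have probability $O(\delta^3)$, and $\operatorname{Deg}(P)=O(\delta)J_{opt}(P)$. This proves (c).

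By Fatou's lemma, the bound in (a) holds for infinitely many $m$ with probability at least $1-\varepsilon$. This event is invariant under finite permutations of the sample sequence. By the Hewitt–Savage zero-one law, it has probability one. The same applies to (b), and (3) follows. ∎

**Proof of Theorem 3.** Take $\delta=1/\Gamma$. By Lemma 2(i) and (iii), type $U$ has probability at least $1-\varepsilon-5n^{-\delta/21}$ once $q$ is small. For good $m$, these runs end with cost at most $\delta^2/2+O(q)\le(1+\varepsilon)J_{opt}(\nu)$. For bad $m$, they end with cost at least $0.7\delta$, whereas $J_{opt}(\nu)\le0.7\delta^2$. ∎

### 3.7 Proof of Theorem 4

**Sufficiency.** In this part, constants may depend on $P$, $k$ and $d$. Let $\Omega$ be a cube containing the support.

Intersections of at most $k+2d$ open or closed half-spaces form a class of finite VC dimension. By the Vapnik–Chervonenkis inequality [13] and the Borel–Cantelli lemma, almost surely for all large $m$,

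$$|P_m(F)-P(F)|\le m^{-1/3}\quad\text{for every such set }F.\tag{12}$$

Fix a sample sequence with this property. Integrating over the level sets of a coordinate gives a bound $O(m^{-1/3})$ for the errors in the first moments of Voronoi cells.

*Coupling the seedings.* Cut $\Omega$ into $O(m^{1/4})$ cubes of side $O(m^{-1/(4d)})$. By (12), the laws that $P_m$ and $P$ induce on these cubes differ by $O(m^{-1/12})$ in total variation. The integrands in (1) are uniformly Lipschitz. Hence $J(M,P_m)\to J(M,P)$ uniformly over lists $M$ of at most $k$ points of $\Omega$.

The denominators of $\omega_P$ in (2) are at least $J_{opt}(P)>0$. So $\omega_P$ is uniformly continuous on $\Omega^k$, and $\omega_{P_m}\to\omega_P$ uniformly. The laws that $T_{P_m}$ and $T_P$ induce on $k$-tuples of cubes therefore differ by $o(1)$ in total variation. We can thus couple $M\sim T_P$ and $M'\sim T_{P_m}$ so that, with probability $1-o(1)$, corresponding seeds are $O(m^{-1/(4d)})$ apart.

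*Following the run.* Fix $\kappa>0$, and let constants depend on it. Let $G_\kappa$ be the set of seedings whose seeds are at least $\kappa$ apart and whose population run has all cell masses at least $\kappa$.

A slab of width $a$ has $P$-mass $O(a)$. So the centroid of a cell of mass at least $\kappa$ lies at a distance bounded below from each bisector that bounds the cell. Along a run from $G_\kappa$, the centres therefore stay uniformly separated.

Let $M\in G_\kappa$. Let $\eta_t$ be the largest distance between corresponding centres of $\mathcal L_P^tM$ and $\mathcal L_{P_m}^tM'$. If these configurations assign a point $x$ differently, then

$$\big|\,\|x-\mu\|^2-\|x-\mu'\|^2\big|=O(\eta_t)$$

for two different centres $\mu,\mu'$ of $\mathcal L_P^tM$. By the separation, such points lie in at most $k^2$ slabs of width $O(\eta_t)$. By (12), their $P_m$-mass is $O(\eta_t+m^{-1/3})$. Since the cells have mass at least $\kappa$, there is a constant $C\ge1$ such that

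$$\eta_{t+1}\le C(\eta_t+m^{-1/3})\qquad\text{whenever }\eta_t+m^{-1/3}\le1/C.$$

If the coupling succeeds and $t_m=o(\log m)$, induction gives

$$\eta_{t_m}=O\big((2C)^{t_m}m^{-1/(4d)}\big)\to0.$$

The two final costs then differ by $o(1)$, uniformly over $G_\kappa$.

If the coupling succeeds and $M\notin G_\kappa$, both final costs lie in $[0,\,J(M,P)+o(1)]$. All costs are bounded, so

$$\limsup_m|\Phi_{t_m}(P_m)-\Phi_{t_m}(P)|\le\int_{G_\kappa^c}J(M,P)\,T_P(dM).$$

As $\kappa\to0$, the right-hand side tends to $\operatorname{Deg}(P)$. Since $\Phi_{t_m}(P)\to\Phi_\infty(P)$, we obtain (4).

**Necessity.** Suppose that $t_m$ is not $o(\log m)$. Then for some $0<\varepsilon<1/4$, the set $I=\{m:t_m\ge\varepsilon\ln m\}$ is infinite. We use the construction of Theorem 2 with $k=5$, and choose $r$ so that $I$ contains infinitely many good sizes.

With the earlier parameters fixed, every $r$ in some interval $(0,r_0)$ is allowed. Both $\alpha(r)$ and $\Lambda(r)$ are continuous, and $\Lambda(r)$ is strictly decreasing. On any fixed subinterval, for all large $m$, the function

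$$r\mapsto\frac{\ln m-\ln(2\alpha(r))}{\ln\Lambda(r)}$$

therefore takes a positive integer value $j$. At such a point $m=2\alpha\Lambda^j$, so $m$ is good for all nearby $r$.

Thus for each $m_0$, the set of $r$ for which $I$ contains a good $m\ge m_0$ contains a dense open set. By Baire's theorem, some $r$ makes infinitely many $m\in I$ good.

For this $r$, Theorem 2(a) and the zero-one argument above give $\liminf_m\Phi_{t_m}(P_m)\le(1+\varepsilon)J_{opt}(P)$ almost surely. By Theorem 2(c), the left-hand side of (4) is then at least $(2-2\varepsilon)J_{opt}(P)$. The right-hand side is at most $\varepsilon J_{opt}(P)$, so (4) fails. ∎

## 4 Conclusions

The consistency of the $k$-means++ seeding carries over to $o(\log m)$ Lloyd iterations when no cluster vanishes, and the order $\log m$ in (4) is exact. For the full algorithm, the approximation guarantee survives the passage to the limit, but convergence does not. On a single smooth population, the expected cost can swing across almost the whole range that the guarantee permits. A subsample can then give a clustering about $2\ln k$ times worse, or that much better, than the database it came from, however large both are.

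The example is deliberately tuned. A symmetry places the population run exactly on an unstable fixed point, and we do not claim that typical populations behave in this way. Stopping rules based on a fixed tolerance are not covered. It remains open whether a swing of order $\log k$ is possible in a fixed dimension, and whether the additive gap of $1+o(1)$ between Theorems 1 and 2 can be closed.
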